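# Gradient Flow on Maximal Coding Rate Reduction Erases a Perfectly Stable Feature below a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximal coding rate reduction (MCR²) is an objective for learning structured, discriminative representations. Zhou et al. (2026a) showed that an encoder using only an environmental feature can be nearly optimal for it and still fail after correlation reversal. Their encoder is prescribed, and they left open whether training selects it. We prove that training can select it with overwhelming probability. We give their two-class model a noisy background with $n$ textures per background type, and train a normalised linear encoder from Gaussian initialisation. An encoder using only the stable feature is realisable and globally optimal. Nevertheless, with probability $1-e^{-\Theta(n)}$, population gradient flow sends the weights on that feature exactly to zero and converges to a purely environmental encoder. Under a condition that covers the standard coding precision, this happens whenever the fraction of background-mismatched examples is below an explicit threshold, which can exceed 31%. Above the threshold, it happens with probability zero. The failure persists for white inputs and for a stable feature of any fixed amplitude.

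## 1 Introduction

Interpretable objectives are attractive because they let us reason about what a model will learn. MCR² (Yu et al., 2020) rewards representations that spread the data out while keeping each class compact, and it underlies white-box networks such as ReduNet (Chan et al., 2022). Its optimisation theory is encouraging. When the features are free variables, every critical point of the regularised objective is a local maximiser with orthogonal classes or a strict saddle (Wang et al., 2024). Randomly initialised gradient ascent converges to such a maximiser at a locally linear rate (Wang et al., 2026).

Zhou et al. (2026a) identified a weakness under distribution shift. In their model, an environmental encoder comes arbitrarily close to the optimal coding value, yet misclassifies almost every example after correlation reversal. However, whenever mismatched examples have positive training probability, every exact optimiser in that model generalises perfectly. One could therefore hope that enough data and enough training remove the problem. Their Section 5 leaves open which representation gradient descent selects.

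We show that unlimited data and training time can leave the problem in place. Our contributions are as follows.

- **Training converges to the environmental encoder.** We determine the limit of gradient flow from random initialisation. With probability $1-e^{-\Theta(n)}$, the limit has zero weight on a noiseless feature that equals the label. The noise level, the mismatch probability and the target-to-source density ratio all stay fixed as $n$ grows.
- **The threshold is sharp.** We give a closed formula for the mismatch probability at which this behaviour ends. Above it, almost no trajectory converges to an environmental encoder of this form. The exponential order of the exceptional probability is also optimal.
- **Shared coding optimality does not remove the trap.** The limit remains a local maximiser under a gradient penalty of any weight, for any collection of environments.

Appendix A compares these results with earlier work on shortcut learning.

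## 2 Method

### 2.1 The population objective

We follow the formulation of Zhou et al. (2026a), with two balanced classes and unit-norm codes in $\mathbb R^2$. For an encoder $f$, let $M_y=\mathbb E[f(X)f(X)^\top\mid Y=y]$. At coding precision $\epsilon$, put $a=2/\epsilon^2$ and
$$
J(f)=\tfrac12\log\det\!\big(I+\tfrac a2(M_0+M_1)\big)-\tfrac14\sum_{y=0}^1\log\det(I+aM_y).
$$
Write $c=(1+2/a)^2$. Their Lemma 3.1 states that every encoder satisfies
$$J(f)\le J_\star:=-\tfrac12\log(1-1/c),$$
with equality exactly when the two classes occupy orthogonal lines.

### 2.2 A stable object and a noisy background

Let $Y$ be uniform on $\{0,1\}$. The stable feature is $C=Y$. The environmental feature $S\in\{0,1\}$ differs from $Y$ with probability $\delta$, independently of $Y$. These are the latent variables of Zhou et al. We observe them through
$$
X=\big(\rho\, b_C,\ \ \xi\sqrt n\,e_{S,k}+\sigma G\big)\in\mathbb R^2\times\mathbb R^{2n}. \tag{1}
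$$
Here $b_0,b_1$ and $(e_{s,k})$ are the standard bases, and $\rho,\sigma>0$. The texture index $k$ is uniform on $\{1,\dots,n\}$, the sign $\xi$ is uniform, and $G\sim\mathcal N(0,I_{2n})$. These three variables are independent of each other and of $(Y,S)$.

Each background type thus lies near its own subspace, and the object is noiseless. The input second moment is $\operatorname{diag}\big(\tfrac{\rho^2}2I_2,(\tfrac12+\sigma^2)I_{2n}\big)$. It is white when $\rho^2=1+2\sigma^2$. For larger $\rho$, the object spans the leading eigenspace.

Environments differ only in $\delta$. All environments with $0<\delta<1$ have the same support. For $\delta<1/2$, the reversed environment $1-\delta$ has density ratio at most $(1-\delta)/\delta$ with respect to the source.

### 2.3 Training and evaluation

We pool the source environments. This gives model (1) with their average mismatch probability $\delta\in(0,\frac12)$. The encoder is
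$$f_W(x)=Wx/\|Wx\|_2,\qquad W=[U\ \ V],\quad U\in\mathbb R^{2\times2},\ V\in\mathbb R^{2\times2n}.$$
We draw the entries of $W(0)$ independently from one nondegenerate centred Gaussian law. We then follow $\dot W=\nabla J(W)$ on the open set where $V$ has rank two. The learned representation is evaluated with a classifier that minimises source error over all measurable rules.

The stable encoder $W=[I\ \ 0]$ outputs $b_C$. It attains $J_\star$ and has zero error in every environment. The *environmental encoders* form the set
$$
\mathcal M=\big\{[0\ \ V]:\ Ve_{s,k}=\pm\gamma Rb_s\text{ for all }s,k\big\},
$$
where $\gamma>0$, $R$ is a rotation, and the signs are arbitrary. Such an encoder outputs the direction of $R(\xi' b_S+\sigma g)$, where $\xi'$ is a uniform sign and $g\sim\mathcal N(0,I_2)$. Up to rotation, sign and noise, this is the encoder $f_S=b_S$ of Zhou et al.

## 3 Gradient flow selects the environmental encoder

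We first compute the performance of $\mathcal M$, and then decide when training reaches it. Put
$$
\beta=\frac1{2\sigma^2},\qquad \kappa_1=1-\frac{1-e^{-\beta}}\beta,\qquad \mu=(1-2\delta)\kappa_1,\qquad e_\sigma=2\Phi(\sqrt\beta)\Phi(-\sqrt\beta),
$$
where $\Phi$ is the standard normal distribution function.

**Proposition 3.1 (Coding value and risk).** *Every $W\in\mathcal M$ has value $J_{\rm env}=-\frac12\log(1-\mu^2/c)<J_\star$. Its source-optimal classifier is unique up to null sets, and chooses the nearer of the lines spanned by $Rb_0$ and $Rb_1$. In an environment with mismatch probability $\delta'$, this classifier has error $e_\sigma+(1-2e_\sigma)\delta'$.*

The threshold is
$$
\boxed{\ \delta_\star(\sigma)=\frac{3-(3+3\beta+2\beta^2)e^{-\beta}}{2\beta\,\big(1-(1+\beta)e^{-\beta}\big)}\ } \tag{2}
$$
and satisfies $\delta_\star(\sigma)\sim3\sigma^2$ as $\sigma\to0$. For convergence we assume
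$$
a\le3\qquad\text{or}\qquad\sigma^2\le\frac1{3a+12}. \tag{A}
$$
This covers every noise level at the precision $\epsilon=1$, and every precision at small enough noise.

**Theorem 3.2 (Sharp threshold for erasing the stable feature).** *Fix $a,\sigma,\rho>0$ and $\delta\in(0,\frac12)$. Let $\pi_n$ be the probability that the flow exists for all time and converges to a point of $\mathcal M$.*

1. *If $\delta<\delta_\star(\sigma)$ and (A) holds, there are constants $\gamma_1,\gamma_2>0$ such that, for all sufficiently large $n$,*
$$e^{-\gamma_2n}\le1-\pi_n\le e^{-\gamma_1n}.$$
2. *If $\delta>\delta_\star(\sigma)$, then $\pi_n=0$ for every $n$.*

The table evaluates the formulas at $a=2$. In each row, the stable encoder has zero error and training almost always converges to $\mathcal M$ when $n$ is large.

| $\sigma^2$ | $\delta_\star$ | $\delta$ | Density ratio | $J_{\rm env}/J_\star$ | Source error | Error after reversal |
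|---|---|---|---|---|---|---|
| $1/100$ | 0.030 | 0.01 | 99 | 0.91 | 1.0% | 99.0% |
| $1/16$ | 0.185 | 0.05 | 19 | 0.59 | 5.4% | 94.6% |
| $1/6$ | 0.313 | 0.30 | $7/3$ | 0.07 | 33.2% | 66.8% |

In the last row, training discards a perfect feature for a background that is misleading on 30% of examples, and settles at 7% of the optimal value. At the other extreme, the near-optimal failure of Zhou et al. becomes the typical outcome of training.

**Corollary 3.3 (Training reaches near-optimal coding with almost maximal error).** *Fix $a,\rho,\eta>0$ and finitely many positive source weights summing to one. There are a noise level, distinct source environments and a target environment, all with the same support, such that the following holds with probability $1-e^{-\Theta(n)}$. The flow converges to an encoder with $U=0$ and $J\ge J_\star-\eta$, whose source-optimal classifier has target error at least $1-\eta$.*

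**Why a perfect feature is removed.** Start in $\mathcal M$, and add an object contribution of size $t$ along the correct class line. A mismatched example turns towards that line, which helps. For a matched example, the signal length becomes $1+t$ or $1-t$, depending on the sign of its background. After normalisation, the shortened signal loses more to noise than the lengthened one gains. Both effects have order $t^2$, and they balance at $\delta_\star$.

This explains local stability. The flow reaches $\mathcal M$ from a random start because the object initially carries a fraction $O(1/n)$ of the squared weight norm. We show that the background aligns while the object weights are still small.

## 4 Shared optimal coding does not remove the trap

Zhou et al. require one linear operator $D$, preserving the norm of every code, to be optimal in all source environments. When $V$ has rank two, the codes fill the circle. Every admissible $D$ is then orthogonal, so their constraint holds along the whole trajectory.

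A more demanding version allows any $D$ and renormalises its output, as in their Appendix C.5. By analogy with the IRM penalty (Arjovsky et al., 2019), let
$$\operatorname{Pen}(W)=\sum_e\big\|\nabla_DJ_e(DW)\big|_{D=I}\big\|_F^2,$$
where $J_e$ is the objective in environment $e$.

**Proposition 4.1 (The trap survives the invariance penalty).** *Assume (A), and let $W\in\mathcal M$. In every environment with $\delta_e\ne\frac12$, including reversed ones, the identity locally maximises $D\mapsto J_e(DW)$. If also $\delta<\delta_\star(\sigma)$, then $W$ locally maximises $J-\omega\operatorname{Pen}$ for every $\omega\ge0$ and every finite collection of penalised environments.*

## 5 Discussion and scope

**What is specific to this training problem?** The label is a noiseless linear function of the input. The population logistic loss of a linear classifier is therefore convex with infimum zero, and its gradient flow drives the source error to zero. The target error also tends to zero, because the density ratio is bounded. Our trap comes from output normalisation combined with an objective that sees only second moments.

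**Benign landscapes.** Theorem 3.2 is consistent with Wang et al. (2024, 2026), who study a regularised objective with free features. It shows that their conclusion does not carry over to a normalised linear encoder, even when that encoder can realise the unrestricted optimum.

**Scope of the model.** Our inputs differ from the four-point inputs of Zhou et al. Noise is essential, since $\delta_\star(\sigma)\to0$ as $\sigma\to0$. We treat two classes, two-dimensional codes, linear encoders and pooled population gradient flow. The constants in Theorem 3.2, and the required size of $n$, depend on $(a,\sigma,\rho,\delta)$ and are not explicit. Above the threshold we exclude convergence to $\mathcal M$, but do not prove convergence to the stable encoder. We do not decide the case $\delta=\delta_\star$. Proposition 4.1 is a local statement.

## 6 Conclusion

The environmental representation can be the almost certain limit of MCR² training, despite an available stable optimum, identical support and a bounded density ratio. Formula (2) gives the fraction of mismatched examples at which this ends. Guarantees about exact maximisers therefore do not suffice for the encoders that training produces.

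## Reproducibility statement

Appendix B contains the proofs. The table evaluates closed formulas, and no experiments were run.

## References

- Absil, Mahony and Andrews (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*
- Arjovsky, Bottou, Gulrajani and Lopez-Paz (2019). Invariant risk minimization. arXiv:1907.02893.
- Chan, Yu, You, Qi, Wright and Ma (2022). ReduNet: a white-box deep network from the principle of maximizing rate reduction. *JMLR*.
- Chizat and Bach (2018). On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*.
- Godard (1980). Self-recovering equalization and carrier tracking in two-dimensional data communication systems. *IEEE Trans. Commun.*
- LaBonte and Muthukumar (2026). SGD provably prioritizes a shortcut spurious feature in the XOR model. arXiv:2606.30444.
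- Lee, Panageas, Piliouras, Simchowitz, Jordan and Recht (2019). First-order methods almost always avoid strict saddle points. *Math. Program.*
- Mei, Montanari and Nguyen (2018). A mean field view of the landscape of two-layer neural networks. *PNAS*.
- Nagarajan, Andreassen and Neyshabur (2021). Understanding the failure modes of out-of-distribution generalization. *ICLR*.
- Puli, Zhang, Wald and Ranganath (2023). Don't blame dataset shift! Shortcut learning due to gradients and cross entropy. arXiv:2308.12553.
- Qiu, Kuang and Goel (2024). Complexity matters: dynamics of feature learning in the presence of spurious correlations. arXiv:2403.03375.
- Wang, Liu, Pai, Yu, Zhu, Qu and Ma (2024). A global geometric analysis of maximal coding rate reduction. *ICML*.
- Wang, Chen, Liu and Jiang (2026). A local geometric analysis of maximal coding rate reduction via error bounds. arXiv:2610.05072.
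- Yu, Chan, You, Song and Ma (2020). Learning diverse and discriminative representations via the principle of maximal coding rate reduction. *NeurIPS*.
- Zhou, Bi, Lanfranchi and Yang (2026a). On the limits of maximal coding rate reduction for out-of-distribution generalisation. arXiv:2609.21001.
- Zhou, Lanfranchi and Yang (2026b). Elastic coding: robust maximal coding rate reduction under label noise. arXiv:2612.02328.

## Appendix overview

Appendix A reviews related work. Sections B.1–B.2 set up coordinates and prove Proposition 3.1. Sections B.3–B.4 find the threshold and a trapping neighbourhood whose size is independent of $n$. Sections B.5–B.6 show that the flow enters this neighbourhood. Section B.7 completes the proofs.

## A Related work

**Coding rate reduction.** The closest work is Zhou et al. (2026a), which supplies our latent model, the shared-optimality constraint and the question. Zhou et al. (2026b) study competition between subspaces under label noise, with the features held fixed. Wang et al. (2026, Remark 1) note that their error bound needs further assumptions to transfer to network parameters. We know of no earlier theorem that determines whether MCR² training selects a stable or an environmental feature.

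**Shortcut learning.** For classification losses, Nagarajan et al. (2021) and Puli et al. (2023) explain why linear classifiers place weight on a shortcut despite a perfect feature. Qiu et al. (2024) and LaBonte and Muthukumar (2026) analyse how a simple shortcut impedes the learning of a nonlinear core feature. Here the stable feature is linear and the sample is infinite, yet its weight is exactly zero in the infinite-time limit.

**Techniques.** Comparing many weights with a mean-field flow is standard (Mei et al., 2018; Chizat and Bach, 2018). Our mean-field initial state is an equilibrium, so the usual finite-time comparison gives no information about the escape from it. Section B.6 handles this with a change of time and a moving frame. The preference for one source over a mixture resembles that of constant-modulus equalisation (Godard, 1980). The quantities $\kappa_j$ below are classical moments of the projected normal law, which we derive for completeness.

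## B Proofs of the main results

Put $\lambda=1-2\delta$. The symbols $K$ and $\gamma$ denote positive constants that may change between lines and never depend on $n$. A *strict saddle* is a critical point whose Hessian has a positive eigenvalue. We use two standard results.

- **Łojasiewicz's theorem.** A gradient trajectory of a real-analytic function converges to a critical point if it stays in a compact subset of the domain (see Absil et al., 2005).
- **Saddle avoidance.** Let a $C^1$ self-map of Euclidean space have everywhere invertible derivative. The points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one form a null set (Lee et al., 2019, Theorem 2).

Apply the second result to the time-one maps of $\nabla J$ multiplied by smooth cut-offs, along a countable compact exhaustion of $\{\operatorname{rank}V=2\}$. It follows that our flow converges to a strict saddle in this domain with probability zero.

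### B.1 Coordinates that do not depend on $n$

Identify $\mathbb R^2$ with $\mathbb C$, so that $b_s=i^s$. A dot denotes the real inner product. Put
$$m_y=\mathbb E[f(X)^2\mid Y=y],\qquad p=\tfrac12(m_0+m_1),\qquad q=\tfrac12(m_0-m_1).$$
The eigenvalues of $M_y$ are $(1\pm|m_y|)/2$, so $\det(I+aM_y)=\frac{a^2}4(c-|m_y|^2)$. Therefore
$$
J=H(p,q):=\tfrac12\log(c-|p|^2)-\tfrac14\log(c-|p+q|^2)-\tfrac14\log(c-|p-q|^2). \tag{3}
$$
By strict concavity, $H\ge0$, with equality exactly when $q=0$.

A *state* is a point $x=(u_0,u_1,v_0,v_1)$ of the real Hilbert space $\mathbb C^2\times L^2([0,1];\mathbb C)^2$. Write $\langle\cdot\rangle$ for integration over $[0,1]$. Represent $W$ by $u_y=Ub_y/\sqrt n$ and by step functions $v_s$, equal to $Ve_{s,k}$ on the $k$th interval of length $1/n$. Then $\|x\|^2=\|W\|_F^2/n$. Define
$$
\Sigma=\langle v_0v_0^\top+v_1v_1^\top\rangle,\qquad F(u,v,\Sigma)=\mathbb E[h/\bar h],\quad h=\rho u+\xi v+\sigma\Sigma^{1/2}g.
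$$
Conditioning $WX/\sqrt n$ on $(Y,S,k)$ gives
$$
m_y=(1-\delta)\langle F(u_y,v_y,\Sigma)\rangle+\delta\langle F(u_y,v_{1-y},\Sigma)\rangle. \tag{4}
$$
We use (3) and (4) to define $J$ on all states with $\Sigma\succ0$.

The function $F$ is even in each of $u$ and $v$. Hence $m_y$ is unchanged by pointwise sign changes of $v_s$. Multiplying a state by $\alpha\in\mathbb C\setminus\{0\}$ multiplies $m_y$ by $\alpha/\bar\alpha$ and preserves $J$.

Let $\Theta$ be a smooth real function of $(m_0,m_1)$, such as $J$. By the chain rule, the $v_s$-component of $\nabla\Theta$ is $\nabla\Psi_s(v_s)$, where
$$
\Psi_s(v)=(1-\delta)B_s\cdot F(u_s,v,\Sigma)+\delta B_{1-s}\cdot F(u_{1-s},v,\Sigma)+v^\top Av. \tag{5}
$$
Here $B_y=\partial\Theta/\partial m_y$, and the symmetric matrix $A$ is the derivative of $\Theta$ with respect to the argument $\Sigma$ in (4).

The gradient at a step state is thus a step state. So the flow of $W$ is the Hilbert-space gradient flow, up to a constant change of time. Scale invariance implies that the gradient flow of any such $\Theta$ conserves $\|x\|$. It also lets us assume that the entries of $W(0)$ have variance $1/2$.

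Finally, $F$ is a Gaussian smoothing of a bounded function. It is real analytic, and each of its derivatives is bounded uniformly in $(u,v)$ when $\Sigma$ ranges over a compact set of positive definite matrices. Hence $m_y$ and $\nabla m_y$ are bounded and Lipschitz on
$$\mathcal D=\{x:\ \|x\|\le2,\ \Sigma\succeq I/2\}.$$

### B.2 Gaussian phases and the environmental encoder

**Lemma B.1.** *Let $\zeta=1+\sigma g$ and $\kappa_j=\mathbb E(\zeta/\bar\zeta)^j$. Then $\kappa_j=\mathbb E(1-\Gamma_j/\beta)_+^j$, where $\Gamma_j$ is a sum of $j$ independent standard exponentials. In particular,*
$$0<\kappa_j<1,\qquad 1-\kappa_j\le2j^2\sigma^2,\qquad \kappa_3\le\kappa_1\kappa_2.$$

*Proof.* Write $(\zeta/\bar\zeta)^j=\frac1{(j-1)!}\int_0^\infty\tau^{j-1}\zeta^{2j}e^{-\tau|\zeta|^2}d\tau$. Completing the square and using the mean value property of $\zeta^{2j}$ gives
$$\mathbb E\big[\zeta^{2j}e^{-\tau|\zeta|^2}\big]=\Big(\frac\beta{\beta+\tau}\Big)^{2j+1}e^{-\beta\tau/(\beta+\tau)}.$$
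The substitution $t=\beta\tau/(\beta+\tau)$ yields $\kappa_j=\frac1{(j-1)!}\int_0^\beta t^{j-1}(1-t/\beta)^je^{-t}dt$, as claimed. The bound on $1-\kappa_j$ follows from Bernoulli's inequality. The last bound follows from $(1-s-t)_+^3\le(1-s)_+(1-t)_+^2$ for $s,t\ge0$, and independence. ∎

For $j=1$ this agrees with Section 3. By scaling and rotation,
$$
F(0,v,I)=\chi(|v|^2)\,\frac v{\bar v},\qquad \chi(\ell)=1-\int_0^1e^{-\beta\ell t}dt.
$$
Note that $\chi(0)=0$, $\chi'>0$ and $\chi''<0$. For $v=re^{i\varphi}$, put
$$\psi(v)=\operatorname{Re}F(0,v,I)=\chi(r^2)\cos2\varphi.$$

*Proof of Proposition 3.1.* By the symmetries above, it suffices to consider the state $x_\star=(0,0,1,i)$. There $\Sigma=I$, $p=0$ and $q=\mu$, so (3) gives the value.

Given $S=0$, the angle of the code has density proportional to $\int_0^\infty re^{-\beta r^2}\cosh(2\beta r\cos\varphi)\,dr$. This is strictly increasing in $|\cos\varphi|$. Given $S=1$, the same formula holds with $\sin\varphi$. Since $\delta<\frac12$, the Bayes rule chooses the nearer axis.

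This rule differs from $S$ with probability $\mathbb P(|\sigma g_2|>|1+\sigma g_1|)$, independently of $(Y,S)$. The event says that the independent variables $1+\sigma(g_1\pm g_2)$ have opposite signs, so its probability is $e_\sigma$. The error formula follows. ∎

### B.3 The threshold

Call a state *constant* if $v_0$ and $v_1$ are constant functions.

**Lemma B.2.** *The state $x_\star$ is critical. If $\delta>\delta_\star$, it is a strict saddle. If $\delta<\delta_\star$ and (A) holds, it is a nondegenerate local maximum among constant states, modulo multiplication by complex scalars.*

*Proof.* The objective is even in each of $u_0$ and $u_1$. Its Hessian on constant states therefore splits into blocks for $u_0$, $u_1$ and $(v_0,v_1)$.

**Step 1: The object weights.** Polar coordinates and the identity $\psi(iv)=-\psi(v)$ give
$$\nabla^2\psi(1)=-\operatorname{diag}(L_\parallel,L_\perp),\qquad\nabla^2\psi(i)=\operatorname{diag}(L_\perp,L_\parallel),$$
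where
$$
\begin{aligned}
L_\parallel&=-2\chi'(1)-4\chi''(1)=\tfrac2\beta\big[3-(3+3\beta+2\beta^2)e^{-\beta}\big],\\
L_\perp&=4\chi(1)-2\chi'(1)=\tfrac2\beta\big[2\beta-3+(3+\beta)e^{-\beta}\big].
\end{aligned}
$$
Their sum and difference are
$$L_\perp+L_\parallel=4\big[1-(1+\beta)e^{-\beta}\big]>0,\qquad L_\perp-L_\parallel=\tfrac4\beta\big[\beta-3+(3+2\beta+\beta^2)e^{-\beta}\big].$$
The last bracket vanishes at $\beta=0$ and has derivative $1-(1+\beta^2)e^{-\beta}>0$. Hence $L_\perp>|L_\parallel|$.

At $x_\star$ we have $B_0=-B_1=B:=\mu/(2(c-\mu^2))>0$. Also $\operatorname{Re}F(u,v,I)=\frac12[\psi(v+\rho u)+\psi(v-\rho u)]$. By (4), the $u_0$-block is
$$
\rho^2B\,\operatorname{diag}\big(\delta L_\perp-(1-\delta)L_\parallel,\ \ \delta L_\parallel-(1-\delta)L_\perp\big).
$$
The $u_1$-block has the same entries in the opposite order. The second entry is negative because $\delta<\frac12$. The first has the sign of $\delta-L_\parallel/(L_\parallel+L_\perp)=\delta-\delta_\star$.

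**Step 2: The background weights.** Set $u=0$. Up to a complex scalar, the real-linear map sending $(1,i)$ to $(v_0,v_1)$ is $\zeta\mapsto\zeta+\nu\bar\zeta$, with $\nu=\nu_1+i\nu_2$ small. Up to sign, the output is this map applied to $\zeta=i^S+\sigma g$. With $Z=\zeta/\bar\zeta$, the squared code is
$$
\frac{Z+\nu}{1+\bar\nu Z}=Z+\nu-\bar\nu Z^2-|\nu|^2Z+\bar\nu^2Z^3+O(|\nu|^3).
$$
We have $\mathbb E[Z^j\mid S]=(-1)^{jS}\kappa_j$. Put $\hat\kappa=\kappa_3/\kappa_1$. Up to $O(|\nu|^3)$,
$$
p=(1-\kappa_2)\nu_1+i(1+\kappa_2)\nu_2,\qquad q=\mu\big(1-|\nu|^2+\hat\kappa\bar\nu^2\big).
$$
To the same order, expanding (3) gives
$$
J-J_{\rm env}=\frac{\mu(\operatorname{Re}q-\mu)}{c-\mu^2}+\frac{\mu^2|p|^2}{2c(c-\mu^2)}+\frac{\mu^2(\operatorname{Re}p)^2}{(c-\mu^2)^2}=\frac{\mu^2}{c-\mu^2}\big(N_1\nu_1^2+N_2\nu_2^2\big), \tag{6}
$$
where
$$
N_1=(1-\kappa_2)^2\Big(\frac1{2c}+\frac1{c-\mu^2}\Big)-(1-\hat\kappa),\qquad N_2=\frac{(1+\kappa_2)^2}{2c}-(1+\hat\kappa).
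$$
There is no linear term, and by (5) the gradient at a constant state is constant. So $x_\star$ is critical among all states.

**Step 3: The signs.** Lemma B.1 gives $\kappa_3\le\hat\kappa\le\kappa_2$. Hence
$$
N_1<(1-\kappa_2)\Big[\frac{3(1-\kappa_2)}{2(c-1)}-1\Big],\qquad N_2<\frac2c-1-\kappa_3.
$$
If $a\le3$, then $c\ge25/9$ and both bounds are negative. Otherwise (A) gives
$$12\sigma^2\le\frac4{a+4}\le1-\frac1c<c-1.$$
Both bounds are again negative, because $1-\kappa_2\le8\sigma^2$ and $1-\kappa_3\le18\sigma^2$. ∎

### B.4 A trapping neighbourhood

Let $\mathcal M_\infty$ be the set of states obtained from $x_\star$ by measurable pointwise sign changes and multiplication by some $\alpha\ne0$. Its $n$-step states are exactly $\mathcal M$. Let $\mathcal M_1$ be the subset with $|\alpha|=1$.

**Lemma B.3.** *Assume $\delta<\delta_\star$ and (A). There is $\varepsilon_0>0$, independent of $n$, with the following property. A trajectory of $W$ that comes within $\varepsilon_0$ of $\mathcal M_1$ exists for all later time, and converges either to a point of $\mathcal M$ or to a strict saddle.*

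*Proof.* **Step 1: The potential of one column.** Take $\Theta=J$ in (5). At $x_\star$, the conditions $\nabla\Psi_s(i^s)=0$ force $A=-\lambda B\chi'(1)I$. Thus
$$
\Psi_0(v)=\lambda B\big[\chi(r^2)\cos2\varphi-\chi'(1)r^2\big],\qquad\Psi_1(v)=\Psi_0(iv).
$$
Since $\chi'>0>\chi''$, the function $\Psi_s$ has exactly three critical points: a nondegenerate saddle at $0$, and nondegenerate global maxima at $\pm i^s$.

At states near $x_\star$, the parameters in (5) change little. The changes in $\Psi_s$, $\nabla\Psi_s$ and $\nabla^2\Psi_s$ are uniformly small multiples of $1+|v|^2$, $1+|v|$ and $1$, respectively. So the following hold on a fixed neighbourhood of $x_\star$.

(a) The even function $\Psi_s$ has exactly three critical points: the origin, where its Hessian has a positive eigenvalue, and an opposite pair near $\pm i^s$.

(b) If $\hat v$ is near $i^s$ and $v\cdot i^s\ge0$, then
$$\Psi_s(v)-\Psi_s(\hat v)-\nabla\Psi_s(\hat v)\cdot(v-\hat v)\le-\gamma|v-\hat v|^2.$$

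For (a), use the implicit function theorem near the three points. Elsewhere, the unperturbed gradient has norm at least $\gamma(1+|v|)$. For (b), use strong concavity on a small disc around $i^s$. On the rest of the half-plane, the unperturbed potential satisfies $\Psi_s(v)-\Psi_s(i^s)\le-\gamma(1+|v|^2)$, which dominates the perturbation.

**Step 2: Quadratic growth.** Let $x$ be within a small fixed distance $\varepsilon_1$ of $\mathcal M_1$. After a rotation and sign changes, $\|x-x_\star\|\le\varepsilon_1$ and $v_s\cdot i^s\ge0$ pointwise. Let $\hat x$ be the constant state obtained by replacing $v_s$ with $\hat v_s=\langle v_s\rangle$.

The objective depends on each $v_s$ only through its law. For $\tau\in[0,1]$, mix that law, with weight $\tau$, with the point mass at $\hat v_s$. These mixtures are the laws of a state within $\varepsilon_1$ of $x_\star$. Along this path,
$$\frac{dJ}{d\tau}=\sum_s\big\langle\Psi_s(v_s)-\Psi_s(\hat v_s)\big\rangle,$$
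with the parameters of $\Psi_s$ evaluated at the mixture. The linear term in (b) averages to zero, so $J(x)\le J(\hat x)-\gamma\|x-\hat x\|^2$. Applying Lemma B.2 to $\hat x$ gives
$$
J(x)\le J_{\rm env}-\gamma\operatorname{dist}(x,\mathcal M_\infty)^2. \tag{7}
$$

**Step 3: Trapping.** Once a trajectory comes within $\varepsilon_0$ of $\mathcal M_1$, it always satisfies $J\ge J_{\rm env}-K\varepsilon_0$ and $\big|\|x\|-\sqrt2\big|\le\varepsilon_0$. While it is within $\varepsilon_1$ of $\mathcal M_1$, these bounds and (7) give $\operatorname{dist}(x,\mathcal M_1)\le K\sqrt{\varepsilon_0}$. For small $\varepsilon_0$ it therefore never leaves that neighbourhood. By Łojasiewicz's theorem it converges to a critical point.

**Step 4: The limit.** Rotate the limit and change signs as in Step 2. Each column $Ve_{s,k}$ is a critical point of $\Psi_s$.

Suppose one column is zero, and replace it by a small vector $v$. Since $F$ and $vv^\top$ are even in $v$, the objective changes by $\frac1n(\Psi_s(v)-\Psi_s(0))+O(|v|^4)$. By (a), the limit is a strict saddle.

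If no column is zero, (a) shows that the limit is a constant critical state near $x_\star$. By Lemma B.2 it is a complex multiple of $x_\star$. ∎

### B.5 The reference flow

Call a state *Gaussian* if $u=0$ and each $v_s$ has law $\mathcal N(0,I_2/2)$. Put $Q=\operatorname{Re}q$.

**Lemma B.4.** *The solution of $z'=\nabla Q(z)$ from a Gaussian state exists for all $t\ge0$. The laws of its components do not depend on the choice of Gaussian state. Along it,*
$$\Sigma=I,\qquad p=0,\qquad\nabla Q\ne0,\qquad\nabla\operatorname{Re}q\perp\nabla\operatorname{Im}q.$$
*Moreover, $d(t):=\operatorname{dist}(z(t),\mathcal M_1)\to0$.*

*Proof.* **Step 1: Symmetry.** The field is Lipschitz on $\mathcal D$, and evenness keeps $u=0$. By (5), the velocity of a value of $v_s$ depends only on that value and on the two laws. Picard iteration then shows that the initial laws determine the later ones.

The function $Q$ and the initial laws are invariant under conjugation and under $(v_0,v_1)\mapsto(iv_1,iv_0)$. The later laws therefore keep both symmetries.

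Since $v_1$ has the law of $iv_0$, we get $\Sigma=\langle|v_0|^2\rangle I$ and $p=0$. Norm conservation gives $\Sigma=I$, so the solution stays inside $\mathcal D$ and exists for all time. The symmetric matrix $A$ commutes with multiplication by $i$, so it is scalar. The inner product of $\nabla\operatorname{Re}q$ and $\nabla\operatorname{Im}q$ depends only on the laws and changes sign under conjugation, so it vanishes.

**Step 2: The equations of motion.** Now $v_0'$ is $\frac\lambda2\nabla\psi(v_0)$ plus a scalar multiple of $v_0$. Put $\ell=|v_0|^2$ and $w=\cos(2\arg v_0)$. After multiplying time by $2\lambda$,
$$
w'=\frac{\chi(\ell)}\ell(1-w^2),\qquad(\log\ell)'=\chi'(\ell)w-\Lambda(t),\qquad\langle\ell\rangle=1,
$$
where the continuous function $\Lambda$ is common to all points of $[0,1]$. The initial state is not an equilibrium, so uniqueness gives $\nabla Q\ne0$ at all times.

**Step 3: Bounds on the radii.** Define $\ell_*$ by $(\log\ell_*)'=\chi'(\ell_*)-\Lambda$ and $\ell_*(0)=1$. Almost every point has $\ell(0)>0$ and $w(0)>-1$. At such a point, $D=\log(\ell/\ell_*)$ satisfies
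$$
D'=\chi'(\ell)-\chi'(\ell_*)-E,\qquad E:=\chi'(\ell)(1-w). \tag{8}
$$
Concavity gives $\chi'(\ell)\le\chi(\ell)/\ell$, so $0\le E\le w'/(1+w)$. Hence $\int_0^\infty E\le\log\frac2{1+w(0)}$. The term $\chi'(\ell)-\chi'(\ell_*)$ has the opposite sign to $D$. It follows that
$$
\frac{1+w(0)}2\min\{1,\ell(0)\}\le\frac\ell{\ell_*}\le\max\{1,\ell(0)\}. \tag{9}
$$
Averaging (9) and using $\langle\ell\rangle=1$ confines $\ell_*$ to a compact subset of $(0,\infty)$. By (9) again, each $\ell$ stays in a compact subset of $(0,\infty)$, which may depend on the point.

**Step 4: Convergence.** At each such point, $\chi(\ell)/\ell$ is bounded away from zero, so $w\to1$. By the mean value theorem, (8) reads $D'=-k(t)D-E$, with $k$ bounded below by a positive constant. Since $E$ is integrable, $D\to0$.

Dominated convergence, using (9), gives $1/\ell_*=\langle\ell/\ell_*\rangle\to1$. Hence $\ell\to1$, and $\operatorname{dist}(v_0,\{\pm1\})\to0$ almost everywhere and in $L^2$. Since $v_1$ has the law of $iv_0$, we obtain $d(t)\to0$. ∎

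### B.6 Leaving the initial equilibrium

A Gaussian state has $q=0$ and is an equilibrium of $J$. Near it, the flow is slow and the direction of $q$ may turn quickly. The next lemma controls both effects, with no lower bound on $|q(x(0))|$.

**Lemma B.5.** *For each $T>0$ there is a constant $K_T$ such that the following holds for all sufficiently small $\varepsilon$, uniformly in $n$. Suppose $q(x(0))\ne0$ and $x(0)$ is within $\varepsilon$ of a Gaussian state $z_0$. Then at some finite time the gradient flow of $J$ is within $d(T)+K_T\varepsilon$ of $\mathcal M_1$.*

*Proof.* Constants in this proof may depend on $T$.

**Step 1: Change of time.** We have $\nabla H(p,0)=0$ and $\nabla H(0,q)=(0,\,q/(c-|q|^2))$. The smooth function $\nabla H(p,q)-\nabla H(0,q)$ vanishes when $p=0$ and when $q=0$, so it is $O(|p||q|)$. Thus, on $\mathcal D$,
$$\nabla J=\frac{|q|}{c-|q|^2}\big(\nabla|q|+O(|p|)\big).$$
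Since $J$ is positive and nondecreasing, $|q|$ is bounded away from zero along the trajectory. We may therefore remove the prefactor by a change of time that maps finite intervals to finite intervals.

Write $q=|q|e^{2i\theta(t)}$ with $\theta$ continuous, and put $Q_\theta=\operatorname{Re}(e^{-2i\theta}q)$. In the new time,
$$
x'=\nabla Q_{\theta(t)}(x)+O(|p|). \tag{10}
$$

**Step 2: The speed of rotation.** For fixed $\theta$, let $z^\theta$ be the gradient flow of $Q_\theta$ from $z_0$. Since $e^{-i\theta}z_0$ is Gaussian, Lemma B.4 applies to $e^{-i\theta}z^\theta$. Put
$$\Delta(t)=\|x(t)-z^{\theta(t)}(t)\|.$$
Consider the initial part of $[0,T]$ on which $\Delta$ is below a sufficiently small constant. There $x\in\mathcal D$. Lemma B.4, equation (10) and Lipschitz continuity give
$$
|p|\le K\Delta,\qquad|q|'=\nabla Q_\theta\cdot x'\ge\gamma,\qquad2|q|\,|\theta'|=\big|\nabla\operatorname{Im}(e^{-2i\theta}q)\cdot x'\big|\le K\Delta,
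$$
where the gradients are taken at fixed $\theta$. In particular $|q(t)|\ge\gamma t$, and so
$$
t\,|\theta'(t)|\le K\Delta(t). \tag{11}
$$

**Step 3: Comparison.** Fix $t$, and compare $x$ on $[0,t]$ with the single trajectory $z^{\theta(t)}$. By (10) and Grönwall's inequality,
$$
\Delta(t)\le K\varepsilon+K\int_0^t\big(|\theta(t)-\theta(\tau)|+\Delta(\tau)\big)d\tau.
$$
Fubini's theorem and (11) give
$$
\int_0^t|\theta(t)-\theta(\tau)|\,d\tau\le\int_0^t\tau|\theta'(\tau)|\,d\tau\le K\int_0^t\Delta(\tau)\,d\tau.
$$
A second use of Grönwall's inequality yields $\Delta(t)\le K_T\varepsilon$. For small $\varepsilon$, the restriction in Step 2 is therefore never reached, and the bound holds at $T$. Finally, $\mathcal M_1$ is invariant under rotation, so $z^{\theta(T)}(T)$ is at distance $d(T)$ from it. ∎

### B.7 Completion of the proofs

*Proof of Theorem 3.2.*

**Step 1: The initial state is nearly Gaussian.** Fix $\varepsilon>0$. Consider the 2-Wasserstein distance between $\mathcal N(0,I_2/2)$ and the empirical law of the $n$ initial columns $Ve_{s,k}$. It is an $n^{-1/2}$-Lipschitz function of those columns. It tends to zero almost surely by the law of large numbers and is bounded in $L^2$, so its mean tends to zero. By Gaussian concentration, it exceeds $\varepsilon/2$ with probability at most $e^{-\gamma n}$ for large $n$. Also $\mathbb P(|u_y|>\varepsilon/2)=e^{-n\varepsilon^2/4}$.

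An optimal coupling can be realised on $[0,1]$, because each of the $n$ intervals is atomless. So, outside an event of probability at most $e^{-\gamma n}$, the state $x(0)$ is within $\varepsilon$ of a Gaussian state.

For $n\ge2$, the set $\{\operatorname{rank}V=2\}$ is connected. The function $q$ is analytic there and is nonzero on $\mathcal M$. Hence $q(x(0))\ne0$ almost surely.

**Step 2: Convergence below the threshold.** Take $\varepsilon_0$ from Lemma B.3. By Lemma B.4, choose $T$ with $d(T)<\varepsilon_0/2$. Then choose $\varepsilon$ small enough for Lemma B.5, with $K_T\varepsilon<\varepsilon_0/2$. None of these choices depends on $n$.

On the event of Step 1, the flow enters the trapping neighbourhood. It therefore converges to a point of $\mathcal M$ or to a strict saddle, and the latter has probability zero. This proves $1-\pi_n\le e^{-\gamma_1n}$.

**Step 3: The matching lower bound.** As $x\to(1,i,0,0)$, the unnormalised output tends to $\rho i^Y$ in $L^2$. Hence $J(x)\to J_\star>J_{\rm env}$. By scale invariance, there is $K$ such that $J(x)>J_{\rm env}$ whenever
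$$|u_0-K|\le1,\qquad|u_1-iK|\le1,\qquad\langle|v_0|^2+|v_1|^2\rangle\le4.$$
Each initial $u_y$ has density $\frac n\pi e^{-n|u|^2}$. The third condition is independent of the first two, and has probability at least $\frac12$ by Markov's inequality. So all three hold with probability at least $e^{-\gamma_2n}$. Since $J$ never decreases, these trajectories cannot converge to $\mathcal M$.

**Step 4: Above the threshold.** If $\delta>\delta_\star$, Lemma B.2 and symmetry show that every point of $\mathcal M$ is a strict saddle. Saddle avoidance gives $\pi_n=0$. ∎

*Proof of Corollary 3.3.* For small $\sigma$, condition (A) holds and $\delta_\star(\sigma)>\sigma^2$. Choose distinct source mismatch probabilities in $(0,\sigma^2)$, let $\delta$ be their weighted average, and take $1-\delta$ for the target. As $\sigma\to0$, we have $\mu\to1$, $e_\sigma\to0$ and $\delta\to0$. Fix $\sigma$ small enough that Proposition 3.1 gives both bounds, and apply Theorem 3.2. ∎

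*Proof of Proposition 4.1.* Up to symmetry, $DW$ ranges over the constant states with $u=0$. Steps 2 and 3 of Lemma B.2 apply in every environment, with $\mu=(1-2\delta_e)\kappa_1$. Equation (6) thus gives local maximality whenever $\delta_e\ne\frac12$.

The same equation has no linear term for any $\delta_e$, so $\operatorname{Pen}=0$ on $\mathcal M$. If $\delta<\delta_\star$, then (7) and scale invariance give $J-\omega\operatorname{Pen}\le J\le J_{\rm env}$ near $W$, with equality at $W$. ∎
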